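# Sample-Optimal Group Distributionally Robust Optimization without a Weight per Group

Claude

*Autonomous unpublished manuscript*

## Abstract

Group distributionally robust optimization (group DRO) minimizes the largest of $m$ expected losses. For convex Lipschitz losses on $\mathbb R^d$, its sample complexity is $\widetilde\Theta(m/\epsilon^2)$, and the known methods with this rate store a weight for every group. We show that these weights are unnecessary. We give a method that uses $\widetilde O(m/\epsilon^2)$ samples and $\widetilde O(d)$ memory, so both resources are optimal up to logarithmic factors. It recomputes Gibbs weights from running averages of the model at several temperatures, and remembers only a few groups sampled at each temperature. The same method solves $m\times n$ zero-sum games with $\widetilde O((m+n)/\epsilon^2)$ noisy entry queries and $\widetilde O(1/\epsilon^2)$ memory, and both bounds are again optimal. It also extends to multi-distribution learning of VC classes.

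## 1 Introduction

Group DRO trains one model to perform well on each of several populations [1]. Given distributions $P_1,\dots,P_m$ that can be sampled on demand, the problem is

$$\min_{w\in\mathcal W}\max_{i\in[m]}F_i(w)=\min_{w\in\mathcal W}\max_{p\in\Delta_m}\sum_{i=1}^m p(i)F_i(w),\qquad F_i(w)=\mathbb E_{z\sim P_i}\,\ell(w;z),\tag{1}$$

where $\mathcal W\subset\mathbb R^d$ and $\Delta_m$ is the probability simplex. For bounded convex Lipschitz losses, $\widetilde\Theta(m/\epsilon^2)$ samples are necessary and sufficient to find an $\epsilon$-optimal model [2, 3, 4]. The optimal methods update the whole vector $p$. When groups are users or intersections of attributes, this vector can be much larger than the model.

The natural ways of removing $p$ all meet obstacles. First, a uniform subsample of groups is not enough, since one group can determine the maximum. Second, entropic smoothing gives the closed form $p(i)\propto\exp(F_i(w)/\lambda)$, which can be evaluated with a scalar normalizer [6]. But accuracy $\epsilon$ needs $\lambda\lesssim\epsilon$, and each $F_i$ must be estimated, so a single evaluation of $p$ costs about $m/\epsilon^2$ samples. Third, experts algorithms with polylogarithmic memory need an oblivious opponent. In (1) the model reacts to the chosen groups, and against general adaptive opponents about $\sqrt m$ memory is necessary [11].

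> *Is memory that grows polynomially with the number of groups needed to solve (1) at the optimal sample complexity?*

We show that it is not. Our MUlti-TEmperature sampler (MUTE) evaluates accurate Gibbs weights rarely and crude ones often, so that every level of accuracy costs about the same in total. Our contributions are as follows.

1. For convex Lipschitz losses, we solve (1) with $\widetilde O(m/\epsilon^2)$ samples and $\widetilde O(d)$ memory, for all $m$, $d$ and $\epsilon$ (Theorem 2). The memory depends only polylogarithmically on both $m$ and $1/\epsilon$.
2. For zero-sum games, we obtain $\widetilde O((m+n)/\epsilon^2)$ noisy queries with $\widetilde O(1/\epsilon^2)$ memory (Theorem 3). Proposition 1 shows that this memory bound and the previous one are optimal up to logarithmic factors.
3. For classes of VC dimension $d$, we obtain the optimal sample complexity with $\widetilde O(d/\epsilon^2)$ stored objects whenever $m\ge d/\epsilon^2$ (Theorem 4).

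Table 1 compares these results with earlier ones. All proofs are in the appendix.

## 2 Related Work

Sagawa et al. [1] analyzed a primal-dual method for (1) in the framework of [5]. Soma et al. [2], Haghtalab et al. [3] and Zhang et al. [4] obtained a nearly linear dependence on $m$, and [2, 3] proved an $\Omega(m/\epsilon^2)$ lower bound. For VC classes, the optimal rate is $\widetilde\Theta((m+d)/\epsilon^2)$ [21, 22]. All these methods store $\Omega(m)$ numbers.

When the adversary reweights individual examples, each loss is observed exactly and the dual vector can be avoided. Qi et al. [6] do this for KL regularization, using the Gibbs form of the weights and an estimate of their normalizer. We use that representation too. Levy et al. [7] treat CVaR and $\chi^2$ sets at a cost independent of the data size. Carmon and Hausler [8] accelerate group DRO over a finite data set. These results do not give the $m/\epsilon^2$ rate for (1) in small memory.

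**Table 1.** Samples and memory for accuracy $\epsilon$, with the Lipschitz constant and the diameter treated as constants.

| Setting | Method | Samples or queries | Memory |
|---|---|---|---|
| Group DRO | Sagawa et al. [1] | $\widetilde O(m^2/\epsilon^2)$ | $O(m+d)$ |
| | Optimal primal-dual methods [2, 3, 4] | $\widetilde O(m/\epsilon^2)$ | $O(m+d)$ |
| | SGD on an estimated worst group (folklore) | $\widetilde O(m/\epsilon^4)$ | $O(d)$ |
| | **This paper** | $\widetilde O(m/\epsilon^2)$ | $\widetilde O(d)$ |
| Games | Grigoriadis and Khachiyan [14] | $\widetilde O((m+n)/\epsilon^2)$ | $O(m+n)$ |
| | Weights recomputed from the history, as in [15] | $\widetilde O((m+n)/\epsilon^4)$ | $\widetilde O(1/\epsilon^2)$ |
| | **This paper** | $\widetilde O((m+n)/\epsilon^2)$ | $\widetilde O(1/\epsilon^2)$ |

Memory-limited prediction with experts is studied in [9, 10, 11, 12]. In particular, Peng and Zhang [10] amplify a weak regret bound through a hierarchy of time scales, as we do. The adaptive lower bound of [11] does not apply to our setting, because we can draw new samples at averages of past models and our loss vectors have bounded metric entropy. Assadi and Wang [13] identify a best arm with optimal sample complexity and very little memory. This corresponds to the inner maximization of (1) at one fixed model.

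Two further ingredients are borrowed. Sampling a net [17] from reweighted constraints is Clarkson's technique [16], and Assadi et al. [18] implement it in a stream with implicit weights. Our update on the remembered groups is the multiple-learning-rate Prod rule of [19, 20]. What is new is the combination of these tools across temperatures, which keeps the cost of recomputing noisy weights within a polylogarithmic factor of a single accurate evaluation.

## 3 Preliminaries

We first work in a general setting that covers all three applications. Let $m\ge2$, let $\epsilon,\delta\in(0,1/2]$, and write $F=(F_1,\dots,F_m)$. The notation $\widetilde O$ hides factors polylogarithmic in the problem parameters, including $1/\delta$.

**Assumption 1.** $\mathcal W$ is a convex subset of a vector space, and each $F_i:\mathcal W\to[0,1]$ is convex. On input $(i,w)$, an oracle returns a number in $[0,1]$ with mean $F_i(w)$, using fresh randomness.

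**Assumption 2.** For a known $H\ge0$, there is a set $\mathcal C\subset\mathbb R^m$ with $|\mathcal C|\le e^H$ such that every $F(w)$ is within $\epsilon/30$ of $\mathcal C$ in the $\ell_\infty$ norm.

**Remark:** In (1), the oracle draws $z\sim P_i$ and returns $\ell(w;z)$. The algorithm uses the number $H$ but never the set $\mathcal C$. Section 5.1 bounds $H$.

**Definition 1.** The *sample complexity* counts all samples, whether they are used for values or for gradients. The *memory* is the largest number of words stored at any time, where a word holds an index or a scalar.

Appendix C shows that words of logarithmically many bits suffice.

## 4 Basic Algorithm: MUTE

MUTE plays the maximizing side of (1). In round $t$ it announces a sparse distribution $p_t\in\Delta_m$. An opponent who sees the entire past, including $p_t$, then chooses $w_t\in\mathcal W$. For an interval $I$ of rounds, let $\bar w_I$ be the average of the $w_t$ over $I$. Define the *excess* of group $i$ on $I$ by

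$$X_I(i)=|I|\,F_i(\bar w_I)-\sum_{t\in I}\langle p_t,F(w_t)\rangle,\qquad X_\emptyset(i)=0.$$

The goal is to make $X_{[T]}(i)\le\epsilon T$ for every $i$.

**Parameters.** Let $q=\lceil2\ln m\rceil+2$. Let $L$ be the least positive integer with $e^L\ge2400\,mq^2L/(\epsilon^2\delta)$. Set

$$T_0=\frac{100q^2L}{\epsilon^2},\qquad J=\lfloor\log_{q^2}T_0\rfloor,\qquad B_j=\Big\lceil\frac{T_0}{q^{2J}}\Big\rceil q^{2j},\qquad T=B_J,$$

$$\lambda_j=10\sqrt{LB_j},\qquad \eta_j=\min\Big\{\frac12,\sqrt{L/B_{j-1}}\Big\},\qquad\kappa=8q^2(H+2L).$$

Then $L=O(\log(m/(\epsilon\delta)))$ and $1\le J=O(\log(L/\epsilon))$. Moreover,

$$1\le B_0\le q^2,\qquad T_0\le T\le2T_0,\qquad\lambda_{j+1}=q\lambda_j,\qquad12mTe^{-L}\le\delta.\tag{2}$$

For $0\le j\le J$, split $[T]$ into consecutive *$j$-blocks* of length $B_j$. For $j\ge1$, a $j$-block consists of $q^2$ blocks of the level below.

Each level $j\in[J]$ keeps an *active set* $\mathcal A_j$ of groups and replaces it at the start of every $(j-1)$-block $I$. Let $K$ be the part of the current $j$-block that precedes $I$. The new set is sampled approximately from the Gibbs distribution

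$$\mu_{j,I}(i)\ \propto\ \exp\big(|K|F_i(\bar w_K)/\lambda_j\big)\ \propto\ \exp\big(X_K(i)/\lambda_j\big),\tag{3}$$

which is uniform when $K$ is empty. Algorithm 1 does this in two sweeps over the groups, without storing their weights.

**Algorithm 1:** REFRESH$(w,k,\lambda)$

1. Set $Z=0$. For $i=1,\dots,m$: let $s$ be the sum of $k$ oracle answers at $(i,w)$, and add $e^{s/\lambda}$ to $Z$.
2. Set $\mathcal A=\{1\}$. For $i=1,\dots,m$: let $s$ be the sum of $k$ new oracle answers at $(i,w)$. Toss a coin with heads probability $\min\{1,\kappa e^{s/\lambda}/Z\}$. On heads, add $i$ to $\mathcal A$ provided that $|\mathcal A|\le6\kappa$.
3. Return $\mathcal A$.

**Algorithm 2:** MUTE

For $t=1,\dots,T$:

1. For each $j\in[J]$ such that $t$ starts a $(j-1)$-block, set $\mathcal A_j=\text{REFRESH}(\bar w_K,|K|,\lambda_j)$, with $K$ as above. Delete the old entries of level $j$. For each $i\in\mathcal A_j$, create an *entry* $a=(j,i)$ with weight $u_a=1$ and rate $\eta_a=\eta_j$.
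2. Let $\pi_t(a)\propto\eta_au_a$ over all current entries. Announce $p_t(i)=\sum_{j:\,i\in\mathcal A_j}\pi_t(j,i)$ and receive $w_t$.
3. For each entry $a=(j,i)$, obtain an oracle answer $Y_a$ at $(i,w_t)$. Then update
$$r_t(a)=Y_a-\sum_{a'}\pi_t(a')Y_{a'},\qquad u_a\leftarrow u_a\big(1+\eta_ar_t(a)\big).$$
4. For each $j\in[J]$, update the running average of the models in the current $j$-block.

Return $\bar w_{[T]}$.

### 4.1 Regret of MUTE

Level $j$ recomputes its Gibbs distribution only $q^2=O(\log^2m)$ times per $j$-block. Two facts prevent the opponent from exploiting the long pauses. The active set keeps the excess small on almost all of the Gibbs mass, and the lower levels limit the excess of the remaining groups. We begin with the active groups.

**Lemma 1.** With probability at least $1-2mTe^{-L}$, the following holds for every $j\in[J]$ and every $(j-1)$-block $I$. Every group $i$ that belongs to $\mathcal A_j$ during $I$ satisfies $X_I(i)\le4\sqrt{L|I|}$.

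The active set is a net for the Gibbs distribution. The bound therefore extends to most of the Gibbs mass, even though the opponent knows which groups are active.

**Lemma 2.** With probability at least $1-\delta$, for every $j\in[J]$ and every $(j-1)$-block $I$,

$$\mu_{j,I}\Big(\Big\{i:X_I(i)>\frac{\lambda_j}{2q}\Big\}\Big)\le\frac1{eq^2}.\tag{4}$$

The next lemma passes from most groups to all groups. It shows that multiplying the block length by $q^2$ multiplies the bound on the excess by only $q$.

**Lemma 3.** If (4) holds for all $j$ and $I$, then for every $0\le j\le J$, every $j$-block $I$ satisfies $\max_iX_I(i)\le\lambda_{j+1}$.

**Theorem 1.** Under Assumptions 1 and 2, against any opponent, MUTE satisfies with probability at least $1-\delta$

$$\max_iF_i(\bar w_{[T]})\le\frac1T\sum_{t=1}^T\langle p_t,F(w_t)\rangle+\epsilon.$$

It always makes at most $(2q^2+1)mJT=O(mJL\log^4m/\epsilon^2)$ oracle calls. It stores $O(J)$ points of $\mathcal W$ and $O(J(H+L)\log^2m)$ further words.

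**Remark:** A refresh at level $j$ costs $O(mB_j)$ samples and occurs once every $B_j/q^2$ rounds. Every level therefore costs $O(mq^2)$ samples per round. This is within a factor $O(\log^2m)$ of what ordinary exponential weights pays to update its table.

## 5 Optimal Methods Based on MUTE

### 5.1 Verification of the Covering Assumption

**Assumption 3.** $\mathcal W\subset\mathbb R^d$ is compact and convex, contains the origin, and has diameter at most $D$. For every $z$, the loss $\ell(\cdot;z):\mathcal W\to[0,1]$ is convex, and a subgradient of norm at most $G$ is available at every point.

**Lemma 4.** Assumption 2 holds in each of the following cases.

(a) Under Assumption 3, with $H=d\ln(1+60GD/\epsilon)$.

(b) For $\mathcal W=\Delta_n$ and $F(w)=Aw$, where $A\in[0,1]^{m\times n}$, with $H=O(\epsilon^{-2}\log m\log n)$.

(c) When $\mathcal W$ is the set of finite mixtures over a binary class of VC dimension $d\ge1$, and $F_i$ is the classification error on $P_i$, with $H=O(d\epsilon^{-2}\log m\log(m/\epsilon))$.

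### 5.2 Convex Group DRO

We take projected SGD as the opponent. Let

$$b=\max\Big\{1,\Big\lceil\frac{3G^2D^2\ln(e/\delta)}{\epsilon^2T}\Big\rceil\Big\},\qquad N=bT.$$

In round $t$, SGD continues from its current point for $b$ steps of size $D/(G\sqrt N)$. Each step draws $i\sim p_t$ and then $z\sim P_i$. The model $w_t$ is the average of the $b$ points at which subgradients were taken. We call the combined method MUTE-SGD.

**Theorem 2.** Under Assumption 3, with probability at least $1-2\delta$, MUTE-SGD returns $\bar w$ with

$$\max_iF_i(\bar w)\le\min_{w\in\mathcal W}\max_iF_i(w)+2\epsilon.$$

Its sample complexity and its memory are, respectively,

$$O\Big(\frac{mJL\log^4m+G^2D^2\log(1/\delta)}{\epsilon^2}\Big)=\widetilde O\Big(\frac{m+G^2D^2}{\epsilon^2}\Big)$$

and

$$O\Big(J\log^2m\,\big(d\log(2+GD/\epsilon)+L\big)\Big)=\widetilde O(d).$$

**Remark:** Up to logarithmic factors, the sample bound matches the lower bound for methods with unlimited memory [2, 3]. The logarithmic factors are larger than those of [2, 3, 4], and the saving in memory matters when $m\gg d$. The method uses on-demand sampling to draw many consecutive samples from one group.

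### 5.3 Zero-Sum Games and VC Classes

Let $A\in[0,1]^{m\times n}$. A noisy query to an entry returns an independent $[0,1]$-valued variable whose mean is that entry. Exact queries are a special case. The duality gap of $(x,y)\in\Delta_m\times\Delta_n$ is $\max_i(Ay)_i-\min_c(A^\top x)_c$. We let two copies of MUTE play each other.

**Theorem 3.** With probability at least $1-3\delta$, a pair with duality gap at most $3\epsilon$ can be found using $\widetilde O((m+n)/\epsilon^2)$ noisy queries and $\widetilde O(1/\epsilon^2)$ memory.

**Remark:** Already with one column, $\Omega(m/\epsilon^2)$ noisy queries are necessary [23]. The same holds for $n$ by symmetry.

For a VC class, we take empirical risk minimization (ERM) as the opponent.

**Theorem 4.** Let $\mathcal H$ have VC dimension $d$, and suppose an ERM oracle is available. With probability at least $1-2\delta$, one can find a mixture of hypotheses whose worst-group error is at most $\inf_{h\in\mathcal H}\max_iF_i(h)+2\epsilon$. The method uses $\widetilde O(m/\epsilon^2+d/\epsilon^4)$ samples. It stores $\widetilde O(1/\epsilon^2)$ hypotheses and $\widetilde O(d/\epsilon^2)$ examples and words.

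**Remark:** For $m\ge d/\epsilon^2$, this is the optimal rate $\widetilde\Theta((m+d)/\epsilon^2)$. For smaller $m$, a table of $m$ weights already fits within the stated memory.

### 5.4 Optimality of the Memory

**Proposition 1.** Consider a method that succeeds with probability at least $1/2$ on every instance. Suppose its output is determined by a final state of $S$ bits and by randomness independent of the instance. Whatever its sample complexity, the following hold.

(a) Solving (1) to accuracy $\epsilon$ under Assumption 3, with $GD=1$, requires $S\ge d\log_2(1/(2\epsilon))-1$.

(b) For $\epsilon\le1/16$ and $m,n\ge\epsilon^{-2}$, finding a pair with duality gap at most $\epsilon$ requires $S\ge\epsilon^{-2}/512-1$.

## 6 Conclusion

Up to logarithmic factors, convex group DRO and zero-sum games can be solved at their optimal sample complexity in the memory needed to hold the answer. Gibbs weights recomputed at a hierarchy of temperatures replace the stored dual vector. Our argument uses the freedom to put any weights on the active groups, so it does not cover constrained sets of group weights, such as top-$k$ averages or divergence balls. Whether $\widetilde O(d)$ memory suffices for those sets remains open, as does the smallest possible logarithmic overhead.

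## References

[1] S. Sagawa, P. W. Koh, T. Hashimoto, P. Liang. Distributionally robust neural networks for group shifts. ICLR, 2020.

[2] T. Soma, K. Gatmiry, S. Jegelka. Optimal algorithms for group distributionally robust optimization and beyond. arXiv:2212.13669, 2022.

[3] N. Haghtalab, M. Jordan, E. Zhao. On-demand sampling: Learning optimally from multiple distributions. NeurIPS, 2022.

[4] L. Zhang, P. Zhao, Z.-H. Zhuang, T. Yang, Z.-H. Zhou. Stochastic approximation approaches to group distributionally robust optimization. NeurIPS, 2023.

[5] A. Nemirovski, A. Juditsky, G. Lan, A. Shapiro. Robust stochastic approximation approach to stochastic programming. SIAM J. Optim., 2009.

[6] Q. Qi, Z. Guo, Y. Xu, R. Jin, T. Yang. An online method for a class of distributionally robust optimization with non-convex objectives. NeurIPS, 2021.

[7] D. Levy, Y. Carmon, J. Duchi, A. Sidford. Large-scale methods for distributionally robust optimization. NeurIPS, 2020.

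[8] Y. Carmon, D. Hausler. Distributionally robust optimization via ball oracle acceleration. NeurIPS, 2022.

[9] V. Srinivas, D. Woodruff, Z. Xu, S. Zhou. Memory bounds for the experts problem. STOC, 2022.

[10] B. Peng, F. Zhang. Online prediction in sub-linear space. SODA, 2023.

[11] B. Peng, A. Rubinstein. Near optimal memory-regret tradeoff for online learning. FOCS, 2023.

[12] V. Braverman, S. Garg, C. Wang, D. Woodruff, S. Zhou. Online learning with limited information in the sliding window model. SODA, 2026.

[13] S. Assadi, C. Wang. Exploration with limited memory: Streaming algorithms for coin tossing, noisy comparisons, and multi-armed bandits. STOC, 2020.

[14] M. Grigoriadis, L. Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. Oper. Res. Lett., 1995.

[15] K. Clarkson, E. Hazan, D. Woodruff. Sublinear optimization for machine learning. J. ACM, 2012.

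[16] K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. J. ACM, 1995.

[17] D. Haussler, E. Welzl. ε-nets and simplex range queries. Discrete Comput. Geom., 1987.

[18] S. Assadi, N. Karpov, Q. Zhang. Distributed and streaming linear programming in low dimensions. PODS, 2019.

[19] P. Gaillard, G. Stoltz, T. van Erven. A second-order bound with excess losses. COLT, 2014.

[20] A. Daniely, A. Gonen, S. Shalev-Shwartz. Strongly adaptive online learning. ICML, 2015.

[21] Z. Zhang, W. Zhan, Y. Chen, S. Du, J. Lee. Optimal multi-distribution learning. COLT, 2024.

[22] B. Peng. The sample complexity of multi-distribution learning. COLT, 2024.

[23] S. Mannor, J. Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. JMLR, 2004.

[24] I. Althöfer. On sparse approximations to randomized strategies and convex combinations. Linear Algebra Appl., 1994.

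[25] M. Anthony, P. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

# Appendix

**Notations.** We use the Hoeffding–Azuma inequality in the following form. If each martingale difference $\xi_k$ lies, given the past, in an interval of length $c_k$, then

$$\Pr\Big[\sum_k\xi_k\ge x\Big]\le\exp\Big(-2x^2\Big/\sum_kc_k^2\Big).$$

For adjacent intervals $K$ and $I$, convexity of $F_i$ gives

$$X_I(i)\le\sum_{t\in I}\big(F_i(w_t)-\langle p_t,F(w_t)\rangle\big),\qquad X_{K\cup I}(i)\le X_K(i)+X_I(i).\tag{5}$$

REFRESH is called $\sum_{j=1}^JT/B_{j-1}\le2T$ times, so at most $2mT$ entries are ever created.

## A Proofs for Section 4

### A.1 Proof of Lemma 1

Since $|r_t(a)|\le1$ and $\eta_a\le1/2$, all weights stay positive. Step 3 preserves their sum, because $\sum_a\eta_au_ar_t(a)$ is a multiple of $\sum_a\pi_t(a)r_t(a)=0$. Creating an entry increases the sum by one, and deleting an entry decreases it. Hence every weight is always at most $2mT\le e^L$.

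Consider an entry $a=(j,i)$ that lives during the $(j-1)$-block $I$. Its final weight is $\prod_{t\in I}(1+\eta_jr_t(a))$. Using $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, we get

$$\sum_{t\in I}r_t(a)\le\frac L{\eta_j}+\eta_j|I|.$$

If $|I|\ge4L$, the right side equals $2\sqrt{L|I|}$. Otherwise the left side is at most $|I|\le2\sqrt{L|I|}$. The sum is therefore at most $2\sqrt{L|I|}$ in both cases.

Given the history up to the choice of $w_t$, the variable $r_t(a)\in[-1,1]$ has mean $F_i(w_t)-\langle p_t,F(w_t)\rangle$. Condition on the history up to the creation of $a$ and apply Hoeffding–Azuma. Except with probability $e^{-L}$,

$$\sum_{t\in I}\big(F_i(w_t)-\langle p_t,F(w_t)\rangle\big)\le\sum_{t\in I}r_t(a)+\sqrt{2L|I|}\le4\sqrt{L|I|}.$$

Now use (5) and take a union bound over the at most $2mT$ triples $(j,I,i)$. ∎

### A.2 Proof of Lemma 2

Let $\mathcal V$ be the family of nonempty sets of the form $\{i:f_i>\theta\}$, where $f\in\mathcal C$ and $\theta\in\mathbb R$. This family does not depend on the run. Each $f$ contributes at most $m$ sets, so $|\mathcal V|\le me^H\le e^{H+L}$.

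Fix one call of REFRESH, at level $j$ for the block $I$, and condition on the history before it. Write $\mu=\mu_{j,I}$, and let $K$ be as in (3).

*Step 1: the estimated weights are accurate.* If $K$ is empty, they are exact. Otherwise $|K|\le B_j$, so each of the $2m$ sums satisfies

$$\Pr\big[\,\big|s-|K|F_i(\bar w_K)\big|>\lambda_j/2\,\big]\le2\exp\Big(-\frac{\lambda_j^2}{2|K|}\Big)\le2e^{-50L}.$$

Except with probability $4me^{-L}$, every computed exponential is thus within a factor $e^{1/2}$ of its exact value. In that case the ratio used for group $i$ in the second sweep satisfies

$$\mu(i)/e\le e^{s/\lambda_j}/Z\le e\,\mu(i).\tag{6}$$

The sums do not depend on the coins of this call. We condition on sums for which (6) holds. The coins are then independent.

*Step 2: no insertion is refused.* The number $M$ of heads has mean at most $e\kappa$. Hence

$$\Pr[M\ge6\kappa]\le e^{-6\kappa}\,\mathbb Ee^M\le\exp\big((e-1)e\kappa-6\kappa\big)\le e^{-\kappa}\le e^{-L}.$$

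When $M<6\kappa$, every group whose coin shows heads enters $\mathcal A_j$.

*Step 3: the active set is a net.* Let $V\in\mathcal V$ satisfy $\mu(V)>1/(eq^2)$. By (6) and the inequality $1-\min\{1,x\}\le e^{-x}$, the probability that no coin in $V$ shows heads is at most

$$\exp\big(-\kappa\mu(V)/e\big)\le\exp\big(-8(H+2L)/e^2\big)\le e^{-H-2L}.$$

By a union bound over $\mathcal V$, every such set contains a head except with probability $e^{-L}$.

The three steps fail with total probability at most $(4m+2)e^{-L}\le5me^{-L}$. Sum this over all calls and add the failure probability of Lemma 1. The total is at most $12mTe^{-L}\le\delta$. From now on, assume that none of these failures occurs.

*Step 4: conclusion.* Choose $f\in\mathcal C$ with $\|f-F(\bar w_I)\|_\infty\le\epsilon/30$. By (2), $|I|\le T/q^2\le200L/\epsilon^2$, and therefore $|I|\epsilon/30\le\frac12\sqrt{L|I|}$. Define

$$V=\Big\{i:\ |I|f_i-\sum_{t\in I}\langle p_t,F(w_t)\rangle>\tfrac92\sqrt{L|I|}\Big\}.$$

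Every $i\in V$ has $X_I(i)>4\sqrt{L|I|}$, so $V$ is disjoint from $\mathcal A_j$ by Lemma 1. The set $V$ is empty or belongs to $\mathcal V$. Steps 2 and 3 therefore give $\mu(V)\le1/(eq^2)$. Finally, $V$ contains every $i$ with $X_I(i)>5\sqrt{L|I|}=\lambda_j/(2q)$. This proves (4). ∎

### A.3 Proof of Lemma 3

We use induction on $j$. On a $0$-block, every excess is at most $B_0\le q\sqrt{B_0}\le\lambda_1$.

Let $j\ge1$, and consider a $j$-block made of the $(j-1)$-blocks $I_1,\dots,I_{q^2}$. Put

$$K_r=I_1\cup\dots\cup I_r,\qquad\Phi_r=\sum_{i=1}^m\exp\big(X_{K_r}(i)/\lambda_j\big),$$

so that $\Phi_0=m$. By (3) and (5),

$$\frac{\Phi_r}{\Phi_{r-1}}\le\sum_{i=1}^m\mu_{j,I_r}(i)\exp\big(X_{I_r}(i)/\lambda_j\big).$$

By the induction hypothesis, every exponent on the right is at most $1$. By (4), the exponents are at most $1/(2q)$ outside a set of mass at most $1/(eq^2)$. Thus

$$\frac{\Phi_r}{\Phi_{r-1}}\le e^{1/(2q)}+\frac1{q^2}\le\exp\Big(\frac1{2q}+\frac1{q^2}\Big).$$

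Multiplying over $r$ gives $\ln\Phi_{q^2}\le\ln m+q/2+1\le q$. Each term of $\Phi_{q^2}$ is at most the whole sum, so $X_{K_{q^2}}(i)\le q\lambda_j=\lambda_{j+1}$ for every $i$. ∎

### A.4 Proof of Theorem 1

The interval $[T]$ is a $J$-block. By Lemmas 2 and 3, with probability at least $1-\delta$,

$$\max_i\frac{X_{[T]}(i)}T\le\frac{\lambda_{J+1}}T=10q\sqrt{L/T}\le\epsilon.$$

Level $j$ makes $T/B_{j-1}$ refreshes, each with at most $2mB_j$ oracle calls. It also makes at most $m$ calls per round in Step 3. This is at most $(2q^2+1)mT$ calls per level.

Each level stores one running average and at most $6\kappa+1$ entries of $O(1)$ words each. REFRESH needs $O(1)$ words besides its output. ∎

## B Proofs for Section 5

### B.1 Proof of Lemma 4

Let $\gamma=\epsilon/30$.

(a) Every $F_i$ is $G$-Lipschitz. By volume comparison, a maximal $(\gamma/G)$-separated subset of $\mathcal W$ has at most $(1+2GD/\gamma)^d$ points. Its image under $F$ is the required cover.

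(b) We use the sampling argument of [24]. Given $w\in\Delta_n$, average $s=\lceil\ln(4m)/(2\gamma^2)\rceil$ columns drawn independently from $w$. The average differs from $Aw$ by more than $\gamma$ in some coordinate with probability at most $2me^{-2s\gamma^2}\le1/2$. Hence the averages of $s$ columns form a cover, and there are at most $n^s$ of them.

(c) We use the VC theorem [25, Chapter 4]: for a class of VC dimension $d$, a sample of size $O((d+\ln(1/\beta))/\alpha^2)$ makes all empirical errors $\alpha$-accurate with probability at least $1-\beta$.

In particular, each $P_i$ has a sample of size $O(d/\gamma^2)$ on which all errors are $(\gamma/2)$-accurate. By Sauer's lemma, the class induces at most $n_0=(Cm/\gamma^2)^d$ labelings on the union of these $m$ samples, where $C$ is an absolute constant. Every $F(w)$ is therefore within $\gamma/2$ of the convex hull of $n_0$ vectors in $[0,1]^m$. Apply the argument of (b) to these vectors with radius $\gamma/2$. ∎

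### B.2 Proof of Theorem 2

Let $w^*$ solve (1), with value $F^*$. Let $x_k$ and $g_k$, for $k\in[N]$, be the SGD points and subgradients, and let $\alpha=D/(G\sqrt N)$. Since projection is non-expansive,

$$\langle g_k,x_k-w^*\rangle\le\frac{\|x_k-w^*\|^2-\|x_{k+1}-w^*\|^2}{2\alpha}+\frac{\alpha G^2}2.\tag{7}$$

Summing over $k$ gives $\sum_k\langle g_k,x_k-w^*\rangle\le GD\sqrt N$.

Suppose step $k$ belongs to round $t$. Then $\langle g_k,x_k-w^*\rangle$ lies in $[-GD,GD]$, and its conditional mean is at least

$$\langle p_t,F(x_k)-F(w^*)\rangle\ge\langle p_t,F(x_k)\rangle-F^*.$$

Apply Hoeffding–Azuma, and use convexity within each round. With probability at least $1-\delta$,

$$\frac1T\sum_{t=1}^T\langle p_t,F(w_t)\rangle-F^*\le\frac{GD\big(1+\sqrt{2\ln(1/\delta)}\big)}{\sqrt N}\le GD\sqrt{\frac{3\ln(e/\delta)}N}\le\epsilon.$$

Combine this with Theorem 1 and Lemma 4(a). SGD adds $N\le T+3G^2D^2\ln(e/\delta)/\epsilon^2$ samples and $O(d)$ words. ∎

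### B.3 Proof of Theorem 3

By repeating a row or a column, we may assume that $m=n\ge2$. Run two copies of MUTE, one with $F(y)=Ay$ and one with $F'(x)=\mathbf 1-A^\top x$. They have the same horizon $T$.

In round $t$, the copies announce $p_t$ and $p'_t$. Draw a row $i_t\sim p_t$ and a column $c_t\sim p'_t$. Give the basis vector $\mathbf e_{c_t}$ to the first copy and $\mathbf e_{i_t}$ to the second.

We store the $2T$ drawn indices, which represent all running averages. To answer an oracle call at an average, pick one of its indices uniformly at random and query the corresponding entry. The second copy subtracts the answer from one. Assumption 1 therefore holds with one query per call, and Lemma 4(b) gives $H=\widetilde O(\epsilon^{-2})$.

Let $\bar x$ and $\bar y$ be the empirical distributions of the drawn rows and columns. Adding the two guarantees of Theorem 1 shows that, with probability at least $1-2\delta$,

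$$\max_i(A\bar y)_i-\min_c(A^\top\bar x)_c\le2\epsilon+\frac1T\sum_{t=1}^T\big(p_t^\top A\mathbf e_{c_t}-\mathbf e_{i_t}^\top Ap'_t\big).$$

The summands are martingale differences in $[-1,1]$. Their average exceeds $\epsilon$ with probability at most $e^{-\epsilon^2T/2}\le\delta$. The resource bounds follow from Theorem 1 and $T=\widetilde O(\epsilon^{-2})$. ∎

### B.4 Proof of Theorem 4

Run MUTE in the setting of Lemma 4(c). An oracle call draws one hypothesis from the mixture and one example from $P_i$.

In round $t$, draw $O((d+\ln(T/\delta))/\epsilon^2)$ new examples from $\sum_ip_t(i)P_i$. Let $w_t$ be the point mass at an empirical risk minimizer, and then discard the examples. By the VC theorem and a union bound, with probability at least $1-\delta$, every round satisfies

$$\langle p_t,F(w_t)\rangle\le\inf_{h\in\mathcal H}\langle p_t,F(h)\rangle+\epsilon\le\inf_{h\in\mathcal H}\max_iF_i(h)+\epsilon.$$

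Theorem 1 now gives the error bound. The ERM steps use $\widetilde O(d/\epsilon^4)$ samples in total. The $T$ chosen hypotheses represent all running averages, and MUTE stores $\widetilde O(H+1)=\widetilde O(d/\epsilon^2)$ further words. ∎

### B.5 Proof of Proposition 1

Draw an instance at random and fix the method's independent randomness. The method then has at most $2^S$ possible outputs. If each fixed output is correct with probability at most $\beta$, we must have $2^S\beta\ge1/2$.

(a) Let $\mathcal W$ be the unit ball, and give every group the loss $\|w-\theta\|/2$, where $\theta$ is uniform in the ball. A fixed output is $\epsilon$-optimal with probability at most $(2\epsilon)^d$.

(b) Let $k=4^h$ be the largest power of four that is at most $1/(4\epsilon^2)$. Then $k\ge64$ and $k>1/(16\epsilon^2)$. Let $Q$ be the $h$-th tensor power of $\mathbf 1\mathbf 1^\top-2I_4$. Its entries are $\pm1$, it satisfies $QQ^\top=kI$, and each of its columns sums to $\sqrt k$.

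Draw $\sigma$ uniformly from $\{0,1\}^k$. We define a game with payoffs in $[-1,1]$ and rows $(r,v)\in[k]\times\{0,1\}$. For each $c\in[k]$ there are two columns, which pay $Q_{rc}$ and $-Q_{rc}$. One last column pays $0$ if $v=\sigma_r$ and $-1$ otherwise. Repeating rows and columns brings the game to size $m\times n$.

The uniform strategy on the rows $(r,\sigma_r)$ shows that the value is at least $-1/\sqrt k$. A gap of $\epsilon$ after rescaling the payoffs to $[0,1]$ is a gap of $2\epsilon\le1/\sqrt k$ here. A correct row strategy $x$ therefore earns at least $-2/\sqrt k$ against every column.

Put $y_r=x_{r,0}+x_{r,1}$. The first $2k$ columns force

$$\|y\|_2\le\|Q^\top y\|_\infty\le2/\sqrt k.$$

The last column forces $\sum_rx_{r,1-\sigma_r}\le2/\sqrt k\le1/4$. For a fixed $x$, this sum has mean $1/2$ and independent terms in $[0,y_r]$. By Hoeffding's inequality, $x$ is correct with probability at most $e^{-k/32}$. Hence $S\ge k/32-1\ge\epsilon^{-2}/512-1$. ∎

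## C Finite Precision

We treat the arithmetic within one update as exact and round everything that is stored. The following changes give words of logarithmically many bits. They add at most $\epsilon$ to the error in Theorem 2 and nothing to the errors in Theorems 3 and 4.

*Oracle answers.* Replace each answer $Y$ by a Bernoulli variable with mean $Y$. Assumption 1 is preserved, and all sums of answers become integers at most $T$.

*Entry weights.* After each update, round $u_a$ up to a multiple of $1/T$. Over its lifetime, an entry adds at most one further unit to the total weight. All weights are thus at most $4mT\le e^L$. The final weight is still at least $\prod_t(1+\eta_ar_t(a))$, so the proof of Lemma 1 applies.

*The normalizer.* Keep $Z$ in floating point, rounding up with relative error at most $1/(100m)$ per addition. The lower bound in (6) loses a factor of at most $e^{0.01}$. Step 3 in the proof of Lemma 2 still holds because $8>e^{2.01}$.

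*Vectors in Theorem 2.* Let $\tau=\epsilon/(4GN)$. Store each SGD update and each running average within distance $\tau$ of its exact value, and project onto $\mathcal W$ before use. This takes $O(\log(dN(2+GD/\epsilon)))$ bits per coordinate.

In REFRESH, the mean of $s/\lambda_j$ moves by at most $TG\tau\le1/4$. Hoeffding's inequality with deviation $\lambda_j/4$ has failure probability at most $2e^{-12.5L}$, so Step 1 in the proof of Lemma 2 still holds. The right side of (7) increases by at most $D\tau/\alpha=G\tau\sqrt N$. Rounding $w_t$ and the output costs at most $2G\tau$. The total additional error is at most $G\tau(\sqrt N+2)\le\epsilon$.
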